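# How Far the Cross-Entropy of an Estimated Probabilistic Context-Free Grammar Can Be from Its Sentential Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Corazza and Satta proved that a probabilistic context-free grammar estimated by cross-entropy minimization has a cross-entropy equal to its own entropy, when both are measured on trees. We determine how much of this identity survives on sentences. Consider a grammar of size at most $g$ over at most $k$ terminals, $2\le k\le g$, estimated from a tree distribution with finite expected rule counts. Let $L$ be one plus the expected sentence length, and let $D$ be the Kullback-Leibler divergence between the source and the estimate. We show that, on sentences, cross-entropy and entropy differ by at most $D+O(\sqrt{DL\ln g\ln k})$. The same bound holds at every fixed point of expectation-maximization with finite expected counts, with $D$ measured on sentences. Nothing is assumed about ambiguity, mixing, or the smallest rule probability. We then construct right-linear grammars whose globally optimal estimate attains the bound within a constant factor, with either sign, for every $L\ge2$ and for divergences up to order $L\ln k/\ln g$. For sufficiently small divergence, a variant of the construction is optimal among all hidden Markov models with the same number of states.

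**Index Terms**—Probabilistic context-free grammars, cross-entropy, sentential entropy, entropy calibration, expectation-maximization, hidden Markov models, lower bounds.

## 1 Introduction

A probabilistic context-free grammar (PCFG) defines two distributions, one over parse trees and one over sentences. Parsing uses the first. Language modeling uses the second, as do many applications of the subclass of hidden Markov models (HMMs). The grammars found in these applications are highly ambiguous, so the two distributions can behave quite differently.

Corazza and Satta [1] study the PCFG that minimizes the cross-entropy with a given, possibly infinite, tree distribution. Their main result is that the minimal cross-entropy equals the derivational entropy of the estimated grammar. They carry this identity over to training from sentences by expectation-maximization (EM) [2], and to HMMs. In each case, however, both sides of the identity are measured on trees, even when the trees are hidden.

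In this paper, we ask how far the identity can be transferred to the observable distribution. Let $p$ be the sentence distribution of the source and $q$ that of the estimated grammar. We compare

- the cross-entropy $H(p\|q)$, which is the loss of the grammar on the source, and
- the sentential entropy $H(q)$, which is its loss on the text that it generates.

We call $\Delta=H(p\|q)-H(q)$ the *gap*. For unambiguous grammars it is zero, by [1]. With the parameters defined in the abstract, we prove that every grammar estimated from finite expected rule counts satisfies

$$|\Delta|\le D+C\sqrt{D\,L\,\ln g\,\ln k}, \tag{1}$$

where $C$ is an absolute constant. A divergence of $\epsilon$ per symbol thus gives a gap of at most $\epsilon+C\sqrt{\epsilon\ln g\ln k}$ per symbol, however long the sentences are.

We also prove a lower bound. Relation (1) is sharp within a constant factor for $L\ge2$ and for $\epsilon$ up to order $\ln k/\ln g$, at which point the gap is already a constant fraction of $L\ln k$. The examples are right-linear, the estimate is the unique global optimum on sentences, and the gap can have either sign. In one of them, the optimal model is within $1/32$ of a nat per *sentence* of the source, yet its entropy exceeds its cross-entropy by a constant per *symbol*.

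Estimation from infinite distributions was considered before [1] by Nederhof [3]. The preservation of expected counts, on which our proof rests, was shown for finite distributions by Chi [4]. The work closest to ours concerns general language models, for which the gap is known as the entropy calibration error. Braverman et al. [5, Corollary 4.2] consider strings of fixed length $L$ and a slightly smoothed model, and bound the gap per symbol by

$$\sqrt{2\epsilon(L+1)}\,\bigl(\ln k+L^{-1}\ln(1/\epsilon)\bigr).$$

This is vacuous once $\epsilon L$ is large. Cao et al. [6] study the growth of the error with length and its persistence in large models. Relation (1) replaces the factor $\sqrt L$ with $\sqrt{\ln g/\ln k}$ for estimated grammars. In information theory, bounds that do not grow with the length are known when the reference distribution is a product or a contracting Markov chain [7], [8], [9], and they are known to fail without some such regularity [8]. We are not aware of an earlier bound of this kind that is uniform over the rule probabilities, even for HMMs, or of a matching lower bound at a global optimum.

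Several of our tools are standard. The upper bound uses the variational formula for the divergence and a chaining over dyadic scales [10], applied to a tree decomposition in the spirit of tree contraction [11]. The optimality proof for our examples adapts the gradient criterion for mixture likelihoods [12]. The negative sign of the gap comes from the known fact that the path metric of the graph $K_{2,3}$ is not of negative type [13].

The paper is organized as follows. Section 2 fixes the notation. Section 3 cuts trees into random pieces and compares their expected frequencies under the source and the estimate. Section 4 proves (1), and Section 5 transfers it to training from sentences. Section 6 gives the lower bound, and Section 7 treats HMMs with unrestricted transitions. Section 8 concludes.

## 2 Preliminaries

Let $G=(N,\Sigma,R,S)$ be a context-free grammar (CFG). Empty rules and unit rules are allowed. The *size* of $G$ is $|G|=\sum_{A\to\alpha}(1+|\alpha|)$. We write $y(t)$ for the yield of a tree $t$, $f(r,t)$ for the number of occurrences of rule $r$ in $t$, and $f(B,\alpha)$ for the number of occurrences of $B$ in $\alpha$.

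A PCFG on $G$ assigns probabilities $\theta(r)$ to the rules, summing to one for each left-hand side. The probability of a tree is the product of those of its rules, and the probability of a sentence is the sum of those of its trees.

All logarithms are natural. We write $H(p\|q)=-E_p\ln q$, $H(p)=H(p\|p)$, and $KL(p\|q)=E_p\ln(p/q)$. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 The Estimator

Let $P$ be a distribution over the trees of $G$ such that all the counts $\mu_r=E_Pf(r,t)$ are finite. Put $\mu_A=\sum_\alpha\mu_{A\to\alpha}$, and discard the rules and nonterminals with null count. The *estimate* of $P$ is the PCFG

$$\theta(A\to\alpha)=\mu_{A\to\alpha}/\mu_A.$$

We denote its tree distribution by $Q$. By [1, Sections 3 and 4], $Q$ has total mass one and

$$E_Qf(r,t)=\mu_r\qquad(r\in R). \tag{2}$$

We recall the reason. Let $M(A,B)=\sum_\alpha\theta(A\to\alpha)f(B,\alpha)$, and let $e_S$ be the unit row vector at $S$. The vector $\mu=(\mu_A)$ satisfies

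$$\mu=e_S+\mu M. \tag{3}$$

The expected nonterminal counts of the PCFG are $\mu'=\sum_{i\ge0}e_SM^i\le\mu$, so derivations terminate almost surely. Every retained nonterminal is reachable, so $\mu-\mu'\le K\mu'$ for some $K$. Hence $\mu-\mu'=(\mu-\mu')M^i\le K\mu'M^i\to0$, which gives (2).

Since $-\ln Q(t)$ is linear in the rule counts, (2) implies the identity $H(P\|Q)=H(Q)<\infty$ of [1]. Let $p$ and $q$ be the distributions of $y(t)$ under $P$ and $Q$, and set

$$D=KL(P\|Q),\qquad \ell=E_p|w|,\qquad L=\ell+1,\qquad \Delta=H(p\|q)-H(q).$$

These quantities are finite. Moreover, $KL(p\|q)\le D$ by data processing [14], and $E_q|w|=\ell$ by (2).

### 2.2 Two Inequalities

The first inequality is the variational bound [10]. If the negative part of $\varphi$ is $P$-integrable, then

$$E_Q\,e^{\varphi}\le1\quad\Longrightarrow\quad E_P\,\varphi\le KL(P\|Q). \tag{4}$$

For the second, we use the Orlicz norm $\|X\|=\inf\{b>0:Ee^{|X|/b}\le2\}$. Let $Z'$ be a discrete random variable with law $\nu$, and let $Z$ be a function of $Z'$. A function $\kappa(Z')\ge0$ is a *code length for $Z'$ given $Z$* if $\sum e^{-\kappa(z')}\le1$ whenever the sum ranges over the values $z'$ that share one value of $Z$. For $\xi=-\ln\nu(Z'\mid Z)$, we then have

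$$Ee^{\xi-\kappa}\le1,\qquad E\xi\le E\kappa,\qquad \|\xi\|\le1+\|\kappa\|. \tag{5}$$

The first relation follows by writing out the expectation, and the second by Jensen's inequality. The third follows from $Ee^{\max(\xi-\kappa,0)}\le2$ and the triangle inequality.

For example, $(|w|+1)\ln(k+1)$ is a code length for strings over $k$ symbols, with $Z$ constant. If $|\Sigma|\le k$, we therefore have

$$0\le H(p),\,H(q)\le L\ln(k+1). \tag{6}$$

## 3 Expected Frequency of Forks and Pieces

Relation (2) says that $P$ and $Q$ agree on the frequency of single rules. In this section, we show that they nearly agree on the frequency of much larger fragments. We assume that every rule has one of the forms $A\to BC$, $A\to B$, $A\to a$, and $A\to\varepsilon$. We also fix $\lambda$ such that

$$0<\lambda\le\tfrac12,\qquad 1\le D\le2\lambda\ell. \tag{7}$$

### 3.1 Cutting a Tree

Independently of everything else, each terminal occurrence in a tree receives a *mark* with probability $\lambda$, a *spare mark* with probability $\lambda$, and nothing with probability $1-2\lambda$. We still write $P$ and $Q$ for the distributions of the marked trees. Their divergence is still $D$. Spare marks do not count as marks in the following definitions, and they will be used only in Section 4.

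A node is *live* if its subtree contains a mark. A *fork* is a node with two live children. Adding one mark creates at most one fork, namely at the lowest ancestor that was already live. There are therefore no more forks than marks.

We cut the tree between each fork and its two children, and call the resulting fragments *pieces*. A fork keeps its rule, and the terminals keep their marks and spare marks. By (7),

$$E(\text{number of pieces})\le2\lambda\ell+1\le4\lambda\ell \tag{8}$$

under both $P$ and $Q$.

If the tree has no mark, it is a single piece. Otherwise, each piece contains exactly one node that is a fork or that rewrites to a marked terminal. We call this node the *key* of the piece. It is reached from the top of the piece by following live children.

The topmost piece has *type* $*$. The type of any other piece is the label of its top node. Let $\beta_A$ be the probability that a tree generated by the PCFG from $A$ is live. When $\beta_A>0$, let $\rho_A$ be the law of the topmost piece of such a tree, given that it is live. Let $\rho_*$ be the law of the topmost piece under $Q$.

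Let $W(c)$ be the product of the rule and marking probabilities in a piece $c$. If the key is a fork with children labeled $B$ and $B'$, then $\rho_A(c)=W(c)\beta_B\beta_{B'}/\beta_A$. Otherwise, $\rho_A(c)=W(c)/\beta_A$. The same formulas without the denominator give $\rho_*$. The factors $\beta$ cancel over a whole tree, so

$$Q(t)=\prod_{c\text{ piece of }t}\rho_{\tau(c)}(c), \tag{9}$$

where $\tau(c)$ is the type of $c$. Conversely, every finite assembly of pieces with matching types is the decomposition of one marked tree. Thus $Q$ generates the pieces top-down, independently given their types.

Let $U$ be the number of unmarked terminals in a piece, and let $U'$ be the number of those that carry a spare mark. We show that, under every $\rho_\tau$,

$$\|U\|\le4/\lambda,\qquad\|U'\|\le9. \tag{10}$$

Consider the tree whose topmost piece is being drawn. Let $X_1$ count its terminals before the first mark and $X_2$ those after the last mark. If there is no mark, both count all its terminals. All marks lie below the key, so $U\le X_1+X_2$.

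Given an underlying tree with $n$ terminals, $\Pr(X_i\ge j)\le(1-\lambda)^j$. This remains true after conditioning on liveness, since for $j\le n$

$$\frac{(1-\lambda)^j-(1-\lambda)^n}{1-(1-\lambda)^n}\le(1-\lambda)^j.$$

Hence $X_i$ is dominated by an exponential variable of rate $\lambda$, and $Ee^{\lambda X_i/2}\le2$. The Cauchy-Schwarz inequality gives $Ee^{\lambda U/4}\le2$.

Each unmarked terminal independently carries a spare mark with probability $\lambda/(1-\lambda)\le2\lambda$. Therefore

$$E(e^{U'/9}\mid U)\le\exp\bigl(2\lambda U(e^{1/9}-1)\bigr)\le e^{\lambda U/4}.$$

This proves (10).

### 3.2 Forks

Assign a weight in $[-1,1]$ to each binary rule, and write $\omega_v$ for the weight of the rule at node $v$. We prove that

$$\Bigl|E_P\sum_{v\text{ fork}}\omega_v-E_Q\sum_{v\text{ fork}}\omega_v\Bigr|\le4\sqrt{D\lambda\ell}. \tag{11}$$

Let $I_v$ be the indicator that $v$ is live, and write $\beta_v=\beta_A$ if $v$ has label $A$. Denote the children of a binary node $v$ by $v1$ and $v2$, and define

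$$Z=\sum_{v\text{ binary}}\omega_v\,(I_{v1}I_{v2}-\beta_{v1}\beta_{v2}).$$

Sibling subtrees are independent under $Q$, so $E_QZ=0$. By (2), the subtracted terms have the same expectation under $P$ and $Q$. The left-hand side of (11) is thus $|E_PZ|$.

Generate a tree under $Q$ by a leftmost derivation, drawing the marks as the terminals appear. Let $\mathcal F_i$ be the information in the first $i$ steps, and set

$$Z_i=\sum_v\omega_v\bigl(E_Q(I_{v1}I_{v2}\mid\mathcal F_i)-\beta_{v1}\beta_{v2}\bigr),$$

where $v$ ranges over the binary nodes expanded so far. Then $Z_0=0$, and $Z_i=Z$ once the derivation has ended.

Suppose that step $i+1$ expands a node $x$ labeled $A$. The conditional probability that $x$ is live changes from $\beta_A$ to a random value $\beta'_A$. The law of $\beta'_A$ depends only on $A$, and its mean is $\beta_A$. Let $\sigma_A^2$ be its variance.

If $x$ becomes a binary node, its own term in $Z_{i+1}$ is zero. The sum of $\omega_vI_{v1}I_{v2}$ over the earlier nodes is a function of the indicators of the unexpanded nodes, which are independent given $\mathcal F_i$. Switching $I_x$ from 0 to 1 creates at most one fork among the earlier nodes, and so changes this sum by at most one. Therefore

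$$Z_{i+1}-Z_i=\gamma_i\,(\beta'_A-\beta_A),$$

where $\gamma_i\in[-1,1]$ is determined by $\mathcal F_i$.

Let $V_i$ be the sum of $\sigma_A^2$ over the labels $A$ of the first $i$ expanded nodes, and let $V$ be its final value. Since $e^u\le1+u+u^2$ for $|u|\le1$, the sequence $\exp(sZ_i-s^2V_i)$ is a supermartingale for $|s|\le1$. Fatou's lemma gives $E_Q\exp(sZ-s^2V)\le1$. By (4),

$$sE_PZ\le D+s^2\sum_A\mu_A\sigma_A^2. \tag{12}$$

It remains to bound the last sum. The value $\beta'_A$ is the indicator of a mark after a rule $A\to a$, and it is zero after an empty rule. It equals $\beta_B$ after $A\to B$, and it is at most $\beta_B+\beta_{B'}$ after $A\to BB'$. Collecting the squares by means of (3), we obtain

$$\sum_A\mu_AE(\beta'_A)^2\le\lambda\ell+\sum_B\mu_B\beta_B^2+2\sum_{A\to BB'}\mu_{A\to BB'}\,\beta_B\beta_{B'}.$$

The last sum is the expected number of forks under $Q$, which is at most $\lambda\ell$. The middle sum cancels when we pass to variances. Hence $\sum_A\mu_A\sigma_A^2\le3\lambda\ell$. Taking $s=\pm\sqrt{D/(3\lambda\ell)}$ in (12) gives $|E_PZ|\le2\sqrt{3D\lambda\ell}$, and (11) follows.

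### 3.3 Pieces

Let $\xi\ge0$ be a function of a piece and its type, with $\|\xi\|\le b$ under every $\rho_\tau$. We prove that both expectations below are finite and that

$$\Bigl|E_P\sum_{c\text{ piece}}\xi(c)-E_Q\sum_{c\text{ piece}}\xi(c)\Bigr|\le23\,b\sqrt{D\lambda\ell}. \tag{13}$$

By scaling, we may take $b=1$. Let $\bar\xi_\tau\in[0,1]$ be the mean of $\xi$ under $\rho_\tau$. For $|s|\le\frac12$,

$$e^{s\xi}\le1+s\xi+\tfrac12s^2\xi^2e^{\xi/2}\le1+s\xi+4s^2e^{\xi}.$$

It follows that $\rho_\tau(c)\exp\bigl(s(\xi(c)-\bar\xi_\tau)-8s^2\bigr)$ sums to at most one over $c$. If we generate pieces top-down with these weights, the finite trees receive total weight at most one. By (9), this says that

$$E_Q\exp\sum_c\bigl(s(\xi(c)-\bar\xi_{\tau(c)})-8s^2\bigr)\le1.$$

Now apply (4) and (8). A positive $s$ shows that $E_P\sum_c\xi(c)$ is finite. The two values $s=\pm\sqrt{D/(8\lambda\ell)}$, which (7) allows, then give

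$$\Bigl|E_P\sum_c(\xi(c)-\bar\xi_{\tau(c)})\Bigr|\le\frac D{|s|}+32|s|\lambda\ell\le15\sqrt{D\lambda\ell}.$$

The same expectation under $Q$ is zero, by (9).

Finally, $\sum_c\bar\xi_{\tau(c)}$ consists of the constant $\bar\xi_*$ and one term $\bar\xi_B+\bar\xi_{B'}\in[0,2]$ for each fork with children labeled $B$ and $B'$. By (11), its expectations under $P$ and $Q$ differ by at most $8\sqrt{D\lambda\ell}$. This completes the proof of (13).

## 4 Cross-Entropy and Sentential Entropy

We can now prove the upper bound.

**Theorem 1.** *Let $G$ be a CFG with $|G|\le g$ and $|\Sigma|\le k$, where $2\le k\le g$. Let $P$ be a distribution over its trees with finite expected rule counts, and let $Q$ be its estimate. Then*

$$|H(p\|q)-H(q)|\le D+C\sqrt{D\,L\,\ln g\,\ln k}.$$

The idea is to reveal part of the tree along with the sentence. When the revealed structure is dense, the log-probability is a sum over small pieces and (13) applies. We then erase the structure, half of it at a time, and show that the resulting errors decrease geometrically.

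### 4.1 Reductions

If $D=0$, there is nothing to prove. Set

$$\lambda_0=\frac{\ln k}{2\ln g}\le\frac12.$$

If $D\ge\lambda_0L$, we use $\Delta=KL(p\|q)+H(p)-H(q)$ and (6) to obtain

$$|\Delta|\le D+L\ln(k+1)\le D+\sqrt{DL/\lambda_0}\,\ln(k+1),$$

which suffices. We may thus assume $0<D<\lambda_0L$.

We bring $G$ into the form of Section 3 by introducing preterminals and splitting long rules. Each new nonterminal has a single rule. Trees correspond one to one, and their estimated probabilities do not change.

Next, we add a new start symbol $S'$, a new terminal $\#$, and the rules

$$S'\to S\,E,\qquad S'\to\varepsilon,\qquad E\to X\,S',\qquad X\to\#.$$

The new source uses these rules to join a geometric number of independent trees from $P$, with mean $T\ge1/D$. Its estimate joins trees from $Q$ with the same geometric law. Hence $D$ and $\Delta$ are multiplied by $T$, and the new expected sentence length is $TL$.

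It therefore suffices to prove

$$|\Delta|\le C\sqrt{D\,\ell\,\ln g\,\ln k} \tag{14}$$

for a grammar in the form of Section 3, with $|R|\le2g+4$, $|\Sigma|\le k+1$, and $1\le D<\lambda_0\ell$.

### 4.2 Outlines

Let $\lambda$ satisfy (7). The *record* of a piece is the triple $(u,r,u')$, where $r$ is the rule at the key, and $u$ and $u'$ are the terminal strings of the piece to the left and to the right of the key. A tree without marks has record $(y(t),\bot,\varepsilon)$.

The *outline* $Y_\lambda$ of a marked tree lists the records of its pieces in preorder. A record with a binary rule has two pieces directly below it, and any other record has none. The outline thus determines the arrangement of the pieces, their types, and the sentence. Summing (9) over the pieces with given records, we obtain

$$Q(Y_\lambda)=\prod_c\rho_{\tau(c)}(\text{record of }c). \tag{15}$$

The gap at scale $\lambda$ is

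$$\Phi(\lambda)=E_P\bigl(-\ln Q(Y_\lambda)\bigr)-E_Q\bigl(-\ln Q(Y_\lambda)\bigr).$$

We derive three relations for this quantity.

*The first scale.* The function $\ln(|R|+1)+(U+2)\ln(k+2)$ is a code length for records. By (5) and (10), the function $\xi=-\ln\rho_\tau(\text{record})$ has norm at most $C(\ln g+\lambda^{-1}\ln k)$. Relations (13) and (15) show that both expectations in $\Phi(\lambda)$ are finite and that

$$|\Phi(\lambda)|\le C\,(\ln g+\lambda^{-1}\ln k)\sqrt{D\lambda\ell}. \tag{16}$$

*Consecutive scales.* For $\lambda\le\frac14$, we show that

$$|\Phi(2\lambda)-\Phi(\lambda)|\le C\ln(g/\lambda)\sqrt{D\lambda\ell}. \tag{17}$$

The marks and spare marks together form a marking of density $2\lambda$. Call its pieces *fine*. Its outline is distributed as $Y_{2\lambda}$, and we denote it by that symbol.

Every fork remains a fork in the denser marking, so every piece $c$ is a union of fine pieces. This subdivision is determined by $c$ and its spare marks. It has at most $2U'+1$ parts, since each spare mark adds at most one fork, which lies in its own piece.

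The *refined record* of $c$ lists the records of these fine pieces in preorder, with a flag on the one that contains the key of $c$, if there is one. In this list, exactly the unflagged binary records have records below them. The refined record therefore determines the record of $c$.

Knowing the refined records of all pieces is equivalent to knowing $Y_{2\lambda}$ together with which of its $K$ marks are spare. Each of these $K$ marks is spare with probability $\frac12$, independently. Computing the probability of this information in two ways, by means of (9), gives

$$-\ln Q(Y_{2\lambda})+K\ln2=-\ln Q(Y_\lambda)+\sum_c\xi(c), \tag{18}$$

where now $\xi=-\ln\rho_\tau(\text{refined record}\mid\text{record})$.

Given the record, the terminals of the piece are known. A refined record is then determined by its *shape*, obtained by replacing each string with its length. To a shape with $j\ge1$ entries and total string length $n$, assign

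$$\kappa=j\chi+\lambda n,\qquad \chi=\ln\frac{16(|R|+1)}{\lambda^2}. \tag{19}$$

An entry consists of a flag bit, a rule or $\bot$, and two lengths. Since $\sum_{i\ge0}e^{-\lambda i}\le2/\lambda$, the sum of $e^{-\kappa}$ over all shapes is at most $\sum_{j\ge1}2^{-j}=1$. Thus $\kappa$ is a code length for the refined record given the record.

We have $\kappa\le(2U'+1)\chi+\lambda U$. By (5) and (10), $\|\xi\|\le C\ln(g/\lambda)$. The expectation of $K$ is $2\lambda\ell$ under both $P$ and $Q$. Applying (13) to (18) now proves (17).

*The last scale.* If $\lambda\ell\le D\le2\lambda\ell$, then

$$|\Phi(\lambda)-\Delta|\le C\ln(g/\lambda)\sqrt{D\lambda\ell}. \tag{20}$$

Indeed, $\Phi(\lambda)-\Delta=E_P\xi-E_Q\xi$ for $\xi=-\ln Q(Y_\lambda\mid y(t))\ge0$. Given the sentence, the outline is determined by its shape, so (19) is again a code length. By (8), its expectation is at most $5\chi\lambda\ell$ under both distributions. Relations (4) and (5) give

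$$0\le E_Q\xi\le5\chi\lambda\ell,\qquad 0\le E_P\xi\le D+5\chi\lambda\ell,$$

and (20) follows.

### 4.3 Summing over the Scales

Let $\lambda_j=2^{-j}\lambda_0$, and let $J\ge1$ be the first index with $\lambda_J\ell\le D$. All of $\lambda_0,\dots,\lambda_J$ satisfy (7). We apply (16) at $\lambda_0$, (17) at $\lambda_1,\dots,\lambda_J$, and (20) at $\lambda_J$. Since $\lambda_0^{-1}\ln k=2\ln g$ and $\ln(g/\lambda_j)\le(j+3)\ln g$, we find

$$|\Delta|\le C\ln g\,\sqrt{D\lambda_0\ell}\;\sum_{j\ge0}(j+3)2^{-j/2}\le C\sqrt{D\,\ell\,\ln g\,\ln k}.$$

This is (14), and the proof of Theorem 1 is complete.

A simple example, of the kind noted in [8], shows that the theorem depends on the grammar having been estimated. Take the rules

$$S\to A\mid B,\qquad A\to aA\mid\varepsilon,\qquad B\to bB\mid cB\mid\varepsilon,$$

and let $p$ be the geometric distribution on $a^*$ with mean length $\ell$. Let $q$ choose $A$ or $B$ with equal probability, use the same length distribution in both cases, and choose $b$ or $c$ with equal probability. Then $KL(p\|q)\le\ln2$, while $H(q)\ge H(p)+\frac\ell2\ln2$. The gap of this untrained grammar is linear in $\ell$, whereas (1) would allow only $O(\sqrt\ell)$.

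## 5 Estimation from Sentence Distributions

Suppose now that only a sentence distribution $p$ is given. Let $\theta^\circ$ be a PCFG on $G$, with tree and sentence probabilities $Q^\circ$ and $q^\circ$, such that $KL(p\|q^\circ)<\infty$. As shown in [1, Section 6], one EM step replaces $Q^\circ$ with the estimate $Q$ of

$$P(t)=p(y(t))\,Q^\circ(t\mid y(t)).$$

We assume that $P$ has finite expected rule counts. This holds whenever $p$ has finite expected length and $G$ either has no empty or unit rules or represents an HMM.

By the definitions of $P$ and of the estimator,

$$KL(p\|q)\le KL(P\|Q)=KL(p\|q^\circ)-\sum_A\mu_A\,KL(\theta_A\|\theta^\circ_A), \tag{21}$$

where $\theta_A$ denotes the distribution over the rules for $A$. Theorem 1 therefore has the following consequences.

1. After any EM step, (1) holds with $D=KL(p\|q^\circ)$, the divergence on sentences before the step.
2. At any fixed point of EM, (1) holds with $D=KL(p\|q)$.
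3. The same is true at any global minimizer of the sentence cross-entropy.

For the third item, let $\theta^\circ$ be a global minimizer. The last sum in (21) must then vanish. Hence $Q^\circ$ agrees with $Q$ on the support of $Q$, which has mass one, and so $Q^\circ=Q$.

Maximum-likelihood estimation from a finite treebank or corpus is the special case in which the source is an empirical distribution.

## 6 A Matching Lower Bound

We now show that (1) cannot be improved, even at a unique global optimum.

**Theorem 2.** *For all integers $k\ge2$ and $m\ge1$, there is a right-linear grammar $G$ over $k+7$ terminals, with $\ln|G|=\Theta(m\ln k)$, that has the following property. Let $L\ge2$ and $0<\delta\le\frac12$, and put $T=(L-1)/(m+3)$. There are sentence distributions $p^-$ and $p^+$, of expected length $L-1$, such that:*

1. *For both sources, the cross-entropy over the PCFGs on $G$ is minimized by one and the same sentence distribution $q$, and by no other.*
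2. *The divergences satisfy $T\delta^2/2048\le KL(p^\pm\|q)\le T\delta^2/8$.*
3. *The gaps are*

$$H(p^-\|q)-H(q)=-\frac{T\delta\,m\ln k}{192},\qquad H(p^+\|q)-H(q)=\frac{T\delta\,m\ln k}{64}. \tag{22}$$

Since $L\le8Tm$, both sources satisfy

$$|\Delta|\ge\frac1C\sqrt{KL(p^\pm\|q)\;L\,\ln|G|\,\ln|\Sigma|}.$$

The divergence is of order $\delta^2L/m$. Up to constant factors in $D$, $\ln g$, and $\ln k$, the family thus covers every choice of the parameters in (1) with $L\ge2$ and $0<D\le L\ln k/\ln g$.

### 6.1 The Grammar and the Sources

We write the elements of the group $\mathbb Z_k^m$ as strings of $m$ digits. A *secret* is a pair $z=(z_1,z_2)$ of such elements. It has five *views*, each starting with its own tag:

$$v_0(z)=a_0,\quad v_1(z)=a_1z_1,\quad v_2(z)=a_2z_2,\quad v_3(z)=a_3(z_1+z_2),\quad v_4(z)=a_4z_1z_2.$$

We give the views the weights

$$(e_0,\dots,e_4)=\bigl(\tfrac14,\tfrac16,\tfrac16,\tfrac16,\tfrac14\bigr).$$

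The terminals of $G$ are the $k$ digits, the five tags, and two delimiters $\vdash$ and $\dashv$. The nonterminals are $S$ and the pairs $[z,u]$, where $u$ is a proper suffix of a view of $z$. The rules, and the probabilities that define $q$, are as follows.

| Rule | Probability |
|---|---|
| $S\to\varepsilon$ | $1/(T+1)$ |
| $S\to{\vdash}\,[z,\varepsilon]$ | $k^{-2m}\,T/(T+1)$ |
| $[z,\varepsilon]\to a_i\,[z,u]$, where $v_i(z)=a_iu$ | $e_i/2$ |
| $[z,\varepsilon]\to{\dashv}\,S$ | $1/2$ |
| $[z,cu]\to c\,[z,u]$, for a digit $c$ | $1$ |

The size of $G$ lies between $k^{2m}$ and $Cmk^{2m}$.

A sentence is a sequence of independent *blocks*, whose number is geometric with mean $T$. A block chooses a secret and prints a geometric number of its views between the two delimiters. Let $q_0$ be the distribution of one block. A block has one view on average, and a view has mean length $m+1$. The expected sentence length is therefore $T(m+3)=L-1$.

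For $p^-$ and $p^+$, respectively, take the signs

$$s=(1,-1,-1,-1,1)\qquad\text{and}\qquad s=(1,0,0,0,-1).$$

Put $\phi_i=e_is_i$. In both cases,

$$\sum_i\phi_i=0. \tag{23}$$

Define $h(x)=-s_is_j$ if $x$ consists of $\vdash$, a view with tag $a_i$, a view with tag $a_j$, and $\dashv$. The two views need not come from the same secret. For all other strings, let $h(x)=0$.

The source has the same distribution of the number of blocks as $q$, but draws its blocks independently from

$$p_0(x)=q_0(x)\,(1+\delta h(x)).$$

Under $q_0$, a block has exactly two views, with tags $a_i$ and $a_j$, with probability $e_ie_j/8$. Consequently, if a function $F$ takes the value $F(i,j)$ on all such blocks, then

$$E_{p_0}F-E_{q_0}F=-\frac\delta8\sum_{i,j}\phi_i\phi_jF(i,j). \tag{24}$$

By (23), the right-hand side vanishes when $F(i,j)$ is a function of $i$ plus a function of $j$. Thus $p_0$ has mass one and the same expected length as $q_0$.

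### 6.2 Divergence and Gap

The divergence on sentences is $T\cdot KL(p_0\|q_0)$. The $\chi^2$ bound gives

$$KL(p_0\|q_0)\le\delta^2E_{q_0}h^2\le\delta^2/8.$$

Since $E_{q_0}|h|\ge1/32$, Pinsker's inequality [14] gives $KL(p_0\|q_0)\ge\delta^2/2048$. This proves item 2.

Any two of $z_1$, $z_2$, and $z_1+z_2$ determine the secret. A block of positive probability with two views, tagged $a_i$ and $a_j$, therefore has

$$q_0(x)=\tfrac18\,e_ie_j\,k^{-m\,d(i,j)}.$$

Here $d(0,0)=0$, $d(0,i)=d(i,0)=d(i,i)=1$ for $i\in\{1,2,3\}$, and $d(i,j)=2$ in all other cases. The path metric of $K_{2,3}$ mentioned in the introduction is $2d(i,j)-d(i,i)-d(j,j)$.

Applying (24) to $F=-\ln q_0$, we get

$$\Delta=-\frac{T\delta\,m\ln k}{8}\sum_{i,j}\phi_i\phi_j\,d(i,j).$$

By (23), we may replace $d$ with $d-2$. The sum then equals

$$-\bigl(2\phi_0^2+2\phi_0(\phi_1+\phi_2+\phi_3)+\phi_1^2+\phi_2^2+\phi_3^2\bigr).$$

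This is $1/24$ for $p^-$ and $-1/8$ for $p^+$, which proves (22).

### 6.3 Global Optimality

We first show that every nonnegative function $q'_0$ on strings, of total mass at most one, satisfies

$$H(p_0\|q'_0)-H(p_0\|q_0)\ge(1-\delta)\,KL(q_0\|q'_0)-\delta\sum_xq'_0(x)h(x). \tag{25}$$

Let $\Omega$ be the common support of $p_0$ and $q_0$. We may assume that $q'_0>0$ on $\Omega$, since otherwise the left-hand side is infinite. Put $\zeta=1-q'_0(\Omega)$ and, on $\Omega$,

$$\psi=\frac{q'_0}{q_0}-1-\ln\frac{q'_0}{q_0}\ge0.$$

Then $KL(q_0\|q'_0)=E_{q_0}\psi+\zeta$. Since $E_{q_0}h=0$, the left-hand side of (25) equals

$$E_{q_0}\bigl((1+\delta h)\psi\bigr)+\zeta-\delta\sum_{x\in\Omega}q'_0(x)h(x).$$

The first term is at least $(1-\delta)E_{q_0}\psi$. Extending the last sum to all strings changes it by at most $\zeta$. This proves (25).

Now let $\theta'$ be any PCFG on $G$ with finite cross-entropy. Let $\eta=1-\theta'(S\to\varepsilon)$, and let $q'_0$ give the probabilities of its blocks, conditional on a block being started. Its cross-entropy with the source is

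$$-T\ln\eta-\ln(1-\eta)+T\,H(p_0\|q'_0).$$

The first two terms are minimized only at $\eta=T/(T+1)$.

For the last term, let $\pi_z$ be the probability that a block chooses the secret $z$. Let $\theta'_{z,i}$ and $\theta'_{z,\dashv}$ be the probabilities of the rules for $[z,\varepsilon]$. Both views of a block are drawn with the same probabilities, so

$$\sum_xq'_0(x)h(x)=-\sum_z\pi_z\,\theta'_{z,\dashv}\Bigl(\sum_is_i\,\theta'_{z,i}\Bigr)^2\le0.$$

By (25), the last term is minimized only at $q'_0=q_0$. This proves item 1 and completes the proof of Theorem 2.

As an example, take $T=1$ and $\delta=\frac12$, so that $L=m+4$. The optimal model for $p^-$ has divergence at most $1/32$ per sentence, and its entropy exceeds its cross-entropy by $m\ln k/384$.

The same effect occurs with finite corpora. Take instead the rules $S\to{\vdash}\,A_zA_z\,{\dashv}$, with probability $k^{-2m}$, and $A_z\to v_i(z)$, with probability $e_i$. Every sentence is now one block with two views. For rational $\delta$, the source $p_0$ is the empirical distribution of a finite corpus. The above argument applies with the factor $1/8$ removed. It gives $L=2m+5$, a divergence of at most $\delta^2$, and gaps $-\delta m\ln k/24$ and $\delta m\ln k/8$ at the maximum-likelihood estimate.

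## 7 Hidden Markov Models with Unrestricted Transitions

An HMM with $n$ states has an initial vector $\pi$, a nonnegative $n\times n$ matrix $M_a$ for each symbol $a$, and a vector $\phi_{\rm stop}$ of stopping probabilities. It gives a string $b_1\cdots b_j$ the probability $\pi M_{b_1}\cdots M_{b_j}\phi_{\rm stop}$.

Over $k$ symbols, such a model is a right-linear PCFG of size $O(n^2k)$. Let the source have finite expected length, and consider any fixed point of the Baum-Welch algorithm with finite divergence $D=KL(p\|q)$. Section 5 gives

$$|\Delta|\le D+C\sqrt{D\,L\,\ln(nk)\,\ln k}. \tag{26}$$

The grammar of Section 6 forbids most transitions, and one might suspect that the lower bound relies on this. For small divergence, it does not.

**Theorem 3.** *For all $k\ge2$ and $m\ge1$, the block distribution $q_0$ is generated by an HMM with $n$ states, where $\ln n=\Theta(m\ln k)$. There is a $\delta_0>0$, depending on $k$ and $m$, such that for $0<\delta\le\delta_0$ and either choice of signs, $q_0$ is the unique distribution minimizing $H(p_0\|\cdot)$ among all HMMs with at most $n$ states.*

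Here $L=m+4$, and the divergence and the gap are given by the formulas of Theorem 2 with $T=1$. These examples therefore attain (26) within a constant factor.

To generate a single block, delete the rule $S\to\varepsilon$ from $G$ and renormalize. Replace $S$ in the right-hand sides with a new nonterminal $E$, whose only rule is $E\to\varepsilon$. Let $n$ be the number of nonterminals, which are the states of the HMM.

For each state $A$, we choose a prefix $x_A$ that leads only to $A$ and a suffix $y_A$ that can be generated only from $A$:

$$x_S=y_E=\varepsilon,\qquad x_E=y_S={\vdash}\,{\dashv},\qquad x_{[z,u]}={\vdash}\,v_4(z)\,u',\qquad y_{[z,u]}=u\,v_4(z)\,{\dashv},$$

where $u'u$ is a view of $z$.

Let $q'$ be the string probability function of any HMM with at most $n$ states, and let $B(q')$ be the $n\times n$ matrix with entries $q'(x_Ay_{A'})$. By our choice of prefixes and suffixes, $B(q_0)$ is diagonal and invertible.

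Let $v$ range over all distinct views, and put $s(v)=s_i$ if $v$ has tag $a_i$. Define a row vector $\mathbf r$ and a column vector $\mathbf c$ by

$$\mathbf r_A(q')=\sum_vs(v)\,q'({\vdash}\,v\,y_A),\qquad \mathbf c_A(q')=\sum_vs(v)\,q'(x_A\,v\,{\dashv}).$$

Under $q_0$, a view can be started only in a state $[z,\varepsilon]$, and it returns to that state. Each of these sums is then a multiple of $\sum_ie_is_i$. By (23), $\mathbf r(q_0)=0$ and $\mathbf c(q_0)=0$.

The Hankel matrix $(q'(xy))_{x,y}$ factors through the states, so it has rank at most $n$ [15]. The matrix

$$\begin{pmatrix}B(q')&\mathbf c(q')\\ \mathbf r(q')&-\sum_xq'(x)h(x)\end{pmatrix}$$

is obtained from it by taking linear combinations of rows and of columns. It has order $n+1$, so it is singular. Whenever $B(q')$ is invertible, we therefore have

$$\sum_xq'(x)h(x)=-\mathbf r(q')\,B(q')^{-1}\,\mathbf c(q').$$

Let $\nu=\sum_x|q'(x)-q_0(x)|$. Each entry of $B$, $\mathbf r$, and $\mathbf c$ differs from its value at $q_0$ by at most $\nu$. Hence there is a $K$, depending only on $k$ and $m$, such that

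$$\Bigl|\sum_xq'(x)h(x)\Bigr|\le K\nu^2$$

for all sufficiently small $\nu$. The left-hand side never exceeds one, so after enlarging $K$ this holds for every $\nu$.

Pinsker's inequality gives $\nu^2\le2KL(q_0\|q')$, where any missing mass of $q'$ is placed on an extra point. By (25),

$$H(p_0\|q')-H(p_0\|q_0)\ge(1-\delta-2K\delta)\,KL(q_0\|q').$$

Theorem 3 follows with $\delta_0=1/(4K+2)$.

## 8 Concluding Remarks

On trees, the cross-entropy of an estimated PCFG equals its entropy. On sentences, the worst-case difference is of order $\sqrt{DL\ln g\ln k}$, for $L\ge2$ and divergences up to order $L\ln k/\ln g$. Matching the expected rule counts thus prevents the error per symbol from growing with the sentence length. The remaining dependence on the grammar size cannot be removed, even by exact global optimization.

For HMMs with unrestricted transitions, our lower bound is proved only below a divergence threshold that depends on the size of the model. We leave open whether it holds for that class over the whole range of Theorem 2.
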